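# Error Bounds for $Q$-learning with Linear Features Require State Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a look-up table, constant step-size $Q$-learning has a small steady-state error in every finite discounted Markov decision problem, under every persistently exciting choice of actions. We determine which linear features, used with one weight vector per action, preserve this guarantee. To each feature map we attach an explicit number $\kappa$, which vanishes exactly when the features aggregate the states. If the horizon $1/(1-\alpha)$ is below $(1+1/\kappa)/3$, we bound the first moment of the error. If it is above $3(1+1/\kappa)$, and there are at least three feature directions and four actions, the guarantee fails even when the $Q$-function is represented exactly. Aggregation is therefore the only such architecture that works for all discount factors. We also treat fixed exploration policies. If the features represent the constants and compress the state space in any way other than aggregation, then for every $\alpha>1/2$ there is a problem on which $Q$-learning diverges.

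## 1. Introduction

$Q$-learning [1] estimates the optimal action values of a controlled Markov chain from an observed trajectory. Much of its appeal is that the trajectory need not come from a good policy. When the estimates are kept in a table, the actions may be chosen in almost any way, provided that every state-action pair keeps being tried [2]. Beck and Srikant [3] made this quantitative for a constant step-size. Assuming only a persistence of excitation condition, they bounded the first moment of the error by a geometric transient plus a term that vanishes with the step-size. Much sharper tabular bounds are now available for fixed exploration policies [4, 5].

A large table is learned slowly, and [3] closes by suggesting that the state-action pairs be aggregated first. In practice one usually prefers features such as overlapping tiles, polynomials or radial basis functions, for which an update at one state also moves the estimates at related states. This raises the question of which features preserve the tabular guarantee.

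Two partial answers are classical. Aggregation works [6, 7], as do averaging schemes that replace the usual update by a different one [8]. Some particular features do not work. Examples of divergence were given by Baird [9] and by Tsitsiklis and Van Roy [7], and de Farias and Van Roy [10] showed that approximate value iteration need not have a fixed point. Merke and Schoknecht [11] derived a necessary condition on the features by repeating a single transition. One transition, however, cannot expose features that all have the same length.

Most later conditions involve the system or the exploration policy as well as the features. This is so for the convergence condition of [12], the stable representations of [13], the joint spectral radius test of [14], and the stability theorem of [15] for nearly greedy exploration. Closest to our positive result is the work of Achiam, Knight and Abbeel [16], who obtain a contraction when the Gram matrix of the features is sufficiently diagonally dominant. Their condition weights this matrix by the visit frequencies, so it holds for all frequencies only if the matrix is diagonal. We know of no earlier characterization in terms of the features alone.

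In this paper, we give such a characterization. We define a number $\kappa$ that measures how far training on some states can move the estimate at another. The longest horizon for which the tabular guarantee survives is $1+1/\kappa$, up to a factor of three in either direction. In particular, apart from feature maps with at most two directions, aggregation is necessary and sufficient for the guarantee to hold at all discount factors. The counterexamples use the given features on the given state space. They apply even when the features can represent every function of the state.

We derive the error bound in Section 2. After a change of coordinates, the argument uses the decomposition of [2, 3] into a noise-driven system and a perturbed contraction. The converse and the main result, Theorem 3.3, are in Section 3. The converse is in the spirit of Chazan and Miranker's theorem [17] that a linear iteration converges under all asynchronous schedules only if it contracts a weighted maximum norm. Their schedules may use outdated values, whereas ours use current values and follow one trajectory. Section 4 considers fixed exploration policies.

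## 2. $Q$-learning with Nearly Aggregated Features

We consider a finite state space $\mathcal S$, a finite action set $\mathcal A$, transition probabilities $p_{ij}(u)$, deterministic rewards $r(i,u)$, and a discount factor $\alpha\in(0,1)$. The $Q$-function is the unique fixed point of

$$(TQ)(i,u)=r(i,u)+\alpha\sum_j p_{ij}(u)\max_v Q(j,v),$$

and $V(i)=\max_u Q(i,u)$. The state and action at time $k$ are $x_k$ and $u_k$. The action may be randomized and may depend on the whole past.

Each state has a feature vector $\phi(i)\in\mathbb R^d$ with $0<|\phi(i)|\le1$, where $|\cdot|$ is the Euclidean norm. Without loss of generality, these vectors span $\mathbb R^d$. Each action has a weight vector $\theta(u)\in\mathbb R^d$, and we write $Q_\theta(i,u)=\phi(i)^{\top}\theta(u)$ and $\hat Q_k=Q_{\theta_k}$. Starting from a deterministic $\theta_0$, the algorithm with step-size $\varepsilon\in(0,1)$ is

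$$\theta_{k+1}(u_k)=\theta_k(u_k)+\varepsilon\phi(x_k)\Big[r(x_k,u_k)+\alpha\max_v\hat Q_k(x_{k+1},v)-\hat Q_k(x_k,u_k)\Big].\tag{1}$$

The weights of the other actions are unchanged. We let $\theta^*$ attain the approximation error

$$\xi:=\min_\theta\|Q_\theta-Q\|_\infty .$$

Two states belong to the same *class* if their feature vectors are parallel. We call $\phi$ an *aggregation* if any two feature vectors are orthogonal or equal up to sign. In that case (1) keeps one table entry for each class and action. Opposite signs cannot occur if the constant function is representable.

Frame $m$ consists of the times $mL,\dots,(m+1)L-1$. Let $K^{(m)}$ be the smallest number of visits to any class-action pair during this frame. We use the excitation condition of [3], applied to classes.

**Assumption 1.** For every $m\ge0$, the conditional expectation of $K^{(m)}$, given the states and actions before frame $m$, is at least one.

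We define the *interference* $\kappa$ of the features as the smallest number with the following two properties.

**(a)** If $i$ and $j$ are in the same class, then $|\phi(i)|\le(1+\kappa)|\phi(j)|$.

**(b)** Suppose that $i\notin J$ and that the vectors $\phi(j)$, $j\in J\cup\{i\}$, are linearly independent. If $\sum_{j\in J}\beta_j\phi(j)$ is the orthogonal projection of $\phi(i)$ onto the span of the features of $J$, then $\sum_{j\in J}|\beta_j|\le\kappa$.

The coefficients in (b) have a simple meaning. If updates at the states $j\in J$ change their estimates by $\delta_j$, then the estimate at $i$ changes by $\sum_j\beta_j\delta_j$.

**Fact 1.** We have $\kappa=0$ if and only if $\phi$ is an aggregation. If $\kappa<1/2$, then feature vectors from distinct classes are linearly independent.

**Proof.** If $\kappa=0$, then (a) makes parallel features equal up to sign, and (b) with $|J|=1$ makes nonparallel features orthogonal. The converse is immediate.

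For the second claim, take a minimal dependence $\sum_i g_i\phi(i)=0$ among distinct classes. It has at least three terms. Let $g_1,g_2$ be the two coefficients of smallest modulus, and let $J$ index the others. Project the relation onto the span of the features of $J$ and apply (b) to $\phi(1)$ and $\phi(2)$. This gives

$$(|g_1|+|g_2|)\kappa\ \ge\ \sum_{j\in J}|g_j|\ \ge\ \tfrac12(|g_1|+|g_2|).\qquad\square$$

In the rest of this section we assume that

$$\Gamma:=1-\alpha-(2+\alpha)\kappa>0,\tag{2}$$

which implies $\kappa<1/2$.

### 2.1. Useful Bounds

An update in (1) can move many estimates. We first find coordinates in which it moves only one.

Let $\psi_c$ be a longest feature vector in class $c$. For a state $i$ in this class, $\phi(i)=\lambda_i\psi_c$ with $1/(1+\kappa)\le|\lambda_i|\le1$. By Fact 1, the $\psi_c$ form a basis. Write

$$\psi_c=\sum_{c'\ne c}B_{cc'}\psi_{c'}+\chi_c,\qquad \chi_c\perp\psi_{c'}\ \text{ for all }c'\ne c,\tag{3}$$

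and set $B_{cc}=0$. Then $\sum_{c'}|B_{cc'}|\le\kappa$ and $\chi_c^\top\psi_c=|\chi_c|^2>0$. Define

$$q_k(c,u)=\psi_c^\top(\theta_k(u)-\theta^*(u)),\qquad y_k(c,u)=\chi_c^\top(\theta_k(u)-\theta^*(u)).$$

With $B$ acting on the class index, $y_k=q_k-Bq_k$. Hence

$$(1-\kappa)\|q_k\|_\infty\le\|y_k\|_\infty\le(1+\kappa)\|q_k\|_\infty,\qquad \|q_k\|_\infty=\|\hat Q_k-Q_{\theta^*}\|_\infty.\tag{4}$$

Suppose that $(x_k,u_k,x_{k+1})=(i,u,j)$ and that $i$ is in class $c$. By (3), only the coordinate $(c,u)$ of $y_k$ changes. Substituting $Q=TQ$ into (1) gives

$$y_{k+1}(c,u)=(1-\varepsilon_k)y_k(c,u)+\varepsilon_k(e_k+w_k),\tag{5}$$

where $\varepsilon_k=\varepsilon\lambda_i^2|\chi_c|^2$ and

$$w_k=\frac{\alpha}{\lambda_i}\Big(V(j)-\sum_l p_{il}(u)V(l)\Big),$$

$$e_k=-(Bq_k)(c,u)+\frac{\alpha\big(\max_v\hat Q_k(j,v)-V(j)\big)+(Q-Q_{\theta^*})(i,u)}{\lambda_i}.$$

Let $\sigma\in(0,1]$ be the smallest value of $\lambda_i^2|\chi_c|^2$, so that $\varepsilon\sigma\le\varepsilon_k\le\varepsilon$. Also define

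$$W=\max_iV(i)-\min_iV(i),\qquad \gamma=1-\frac{\Gamma}{1-\kappa},\qquad \tilde Q_{\max}=\max\Big\{3\|q_0\|_\infty,\ \frac{2\xi+W}{\Gamma}\Big\}.$$

**Fact 2.** For all $k$,

$$|w_k|\le W,\qquad |e_k|\le\gamma\|y_k\|_\infty+2\xi,\qquad \|y_k\|_\infty\le(1-\kappa)\tilde Q_{\max}.$$

**Proof.** We have $\alpha+\kappa+\alpha\kappa=(1-\kappa)\gamma<1$. Thus $\alpha/|\lambda_i|\le1$, which gives the first bound. Next,

$$|e_k|\le(\alpha+\kappa+\alpha\kappa)\|q_k\|_\infty+(1+\alpha)(1+\kappa)\xi,$$

and the second bound follows from (4). The third holds at $k=0$ by (4). If it holds at time $k$, then

$$|e_k+w_k|\le\gamma(1-\kappa)\tilde Q_{\max}+\Gamma\tilde Q_{\max}=(1-\kappa)\tilde Q_{\max},$$

so by (5) it holds at time $k+1$. $\square$

### 2.2. A Noise-Driven System

Fix $m\ge1$ and $k\ge mL$. Set $k_0=(\lfloor k/L\rfloor-m)L$ and $n=(m+1)L$. The interval from $k_0$ to $k$ contains $m$ complete frames and fewer than $n$ steps.

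Let $z_{k_0}=0$. At time $t\ge k_0$, change only the coordinate that is updated in (5), according to

$$z_{t+1}(c,u)=(1-\varepsilon_t)z_t(c,u)+\varepsilon_tw_t .$$

Since the choice of actions may depend on the noise, we bound $z$ uniformly over the interval. Let $Z=\max_{k_0\le t\le k}\|z_t\|_\infty$.

**Lemma 2.1.** Under Assumption 1, $E(Z)\le2W\sqrt{\varepsilon\ln(2n)}$.

**Proof.** Condition on the history up to and including $(x_t,u_t)$. Then $\varepsilon_t$ and the updated coordinate are known, and $w_t$ has mean zero. For $s>0$, put $M=\exp(s^2\varepsilon W^2/2)$. By Hoeffding's lemma and convexity, the conditional expectation of $\exp(\pm s z_{t+1}(c,u))$ is at most

$$\exp\big(\pm(1-\varepsilon_t)sz_t(c,u)+s^2\varepsilon_t^2W^2/2\big)\le(1-\varepsilon_t)e^{\pm sz_t(c,u)}+\varepsilon_tM .$$

The mean of $\Psi_t=\sum_{c,u}\cosh(sz_t(c,u))$ therefore increases by at most $M$ per step. Assumption 1 forces the number of class-action pairs to be at most $L$, so $E(\Psi_t)\le2nM$. Hence

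$$e^{sE(Z)}\le E(e^{sZ})\le\sum_{t=k_0}^k2E(\Psi_t)\le4n^2M.$$

Taking logarithms and optimizing over $s$ proves the lemma. $\square$

### 2.3. Error Dynamics

Let $D_t=y_t-z_t$ and $b=(\gamma Z+2\xi)/(1-\gamma)$. By (5) and Fact 2, the updated coordinate satisfies

$$|D_{t+1}(c,u)|\le(1-\varepsilon_t)|D_t(c,u)|+\varepsilon_t\big(\gamma\|D_t\|_\infty+(1-\gamma)b\big).$$

Thus the excess $a_t(c,u)=(|D_t(c,u)|-b)^+$ satisfies, on every sample path,

$$a_{t+1}(c,u)\le(1-\varepsilon_t)a_t(c,u)+\varepsilon_t\gamma\|a_t\|_\infty .$$

In particular, $\|a_t\|_\infty$ is nonincreasing. If it equals $X$ at the start of frame $l$, then at the end of that frame it is at most

$$\gamma X+(1-\gamma)(1-\varepsilon\sigma)^{K^{(l)}}X .$$

Suppose that $\varepsilon\le1/L$. Since $e^{-x}\le1-x/2$ on $[0,1]$ and $1-\gamma\ge\Gamma$, this expression is at most $(1-\varepsilon\sigma\Gamma K^{(l)}/2)X$. At time $k_0$ the excess is at most the constant $(1-\kappa)\tilde Q_{\max}$. Multiplying over the $m$ frames and then applying Assumption 1 to one factor at a time, we obtain

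$$E(\|a_k\|_\infty)\le(1-\varepsilon\sigma\Gamma/2)^m(1-\kappa)\tilde Q_{\max}.\tag{6}$$

We can now state the error bound.

**Theorem 2.2.** Suppose that (2) and Assumption 1 hold and that $\varepsilon\le1/L$. For all $m\ge1$ and $k\ge mL$,

$$E(\|\hat Q_k-Q\|_\infty)\le\Big(1-\frac{\varepsilon\sigma\Gamma}{2}\Big)^m\tilde Q_{\max}+\frac{3\xi+2W\sqrt{\varepsilon\ln(2(m+1)L)}}{\Gamma}.\tag{7}$$

**Proof.** By (4),

$$\|\hat Q_k-Q\|_\infty\le\xi+\frac{\|a_k\|_\infty+b+Z}{1-\kappa}=\xi+\frac{\|a_k\|_\infty}{1-\kappa}+\frac{Z+2\xi}{\Gamma}.$$

Now use (6), Lemma 2.1 and $\Gamma\le1$. $\square$

## 3. $Q$-learning with General Features

Condition (2) requires $\kappa$ to be at most of order $1-\alpha$. We now show that this restriction is necessary for each individual feature map. Throughout this section there are at least three classes and at least four actions. In the construction we assume that

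$$\alpha^3(1+\kappa)>1.\tag{8}$$

The idea is to pass a high estimate and a low estimate around a ring of three states. Each copy shrinks their difference by the factor $\alpha$. Once per round, suitably timed updates at other states enlarge it through interference.

### 3.1. A Deterministic System

The value $\kappa>0$ is attained in (a) or (b). We can therefore choose a state, labelled $1$, and a set $J$ for which one of the following holds.

* **Case (a).** $J=\{j\}$ and $\phi(1)=\lambda\phi(j)$ with $|\lambda|=1+\kappa$. We set $J^+=\emptyset$.
* **Case (b).** The pair $(1,J)$ is as in (b), and $\sum_j|\beta_j|=\kappa$. We set $J^+=\{j\in J:\beta_j>0\}$.

Choose states $2$ and $3$ so that $1,2,3$ lie in different classes. These two states may belong to $J$. Label the actions $1,\dots,|\mathcal A|$, and define the next state $\eta(i,u)$ as follows.

* Action 1 leads to state 3 from $J^+$, and to state 2 from every other state.
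* Action 2 always leads to state 3.
* Action 3 always leads to state 1.
* Every other action advances one step along a fixed cycle through all of $\mathcal S$. We call these the *travel actions*.

Set $\theta^*(u)=\phi(u)/|\phi(u)|$ for $u=1,2,3$, and $\theta^*(u)=0$ otherwise. Define

$$r(i,u)=Q_{\theta^*}(i,u)-\alpha\max_vQ_{\theta^*}(\eta(i,u),v).$$

Then $|r|\le2$ and $Q=Q_{\theta^*}$, so $\xi=0$. By the Cauchy–Schwarz inequality, action $u$ is the unique optimal action at state $u$, for $u=1,2,3$. Hence there is $\Delta>0$ such that these actions remain greedy at these states whenever $\|\hat Q_k-Q\|_\infty<\Delta$.

### 3.2. Error Dynamics

Let $\tilde\theta\in\mathbb R^{3d}$ collect the errors $\tilde\theta(u)=\theta(u)-\theta^*(u)$ for $u=1,2,3$, and put $v_u=\phi(u)^\top\tilde\theta(u)$. Travel actions do not change $\tilde\theta$. While $\|\hat Q_k-Q\|_\infty<\Delta$, a visit to $(i,u)$ with $u\le3$ performs the linear update

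$$\tilde\theta(u)\leftarrow\tilde\theta(u)+\varepsilon\phi(i)\big(\alpha v_{\eta(i,u)}-\phi(i)^\top\tilde\theta(u)\big).\tag{9}$$

We write this as $\tilde\theta\leftarrow(\mathrm{Id}-\varepsilon A_{i,u})\tilde\theta$. Since $\eta(i,u)\ne u$, the target $\alpha v_{\eta(i,u)}$ does not depend on $\tilde\theta(u)$.

A *phase* is a pair $(I,u)$, where $u\le3$ and the states in $I$ have linearly independent features. Put $A_{I,u}=\sum_{i\in I}A_{i,u}$. Under the flow $\exp(-\tau A_{I,u})$, the residuals

$$\rho_i=\alpha v_{\eta(i,u)}-\phi(i)^\top\tilde\theta(u),\qquad i\in I,$$

satisfy $\dot\rho=-G\rho$, where $G$ is the positive definite Gram matrix of these features. Thus $\exp(-\tau A_{I,u})$ has a limit $F_{I,u}$ as $\tau\to\infty$. The limit adds to $\tilde\theta(u)$ the unique vector in the span of these features that makes the residuals zero.

In case (a), we run the three phases

$$(J,1),\quad(\{2\},2),\quad(\{3\},3).$$

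In case (b), we run the five phases

$$(J\cup\{1\},1),\quad(\{2\},2),\quad(\{3\},3),\quad(J,1),\quad(\{3\},3).$$

Let $F$ be the map obtained by applying the corresponding $F_{I,u}$ in this order.

**Lemma 3.1.** The spectral radius of $F$ exceeds one.

**Proof.** We show that $F$ transforms $(v_2,v_3)$ by a $2\times2$ matrix $M$. The map $\tilde\theta\mapsto(v_2,v_3)$ is onto, so every eigenvalue of $M$ is then an eigenvalue of $F$. Let $(v_2,v_3)=(h,l)$ initially.

In case (a), the phases give in turn $v_1=\lambda\alpha h$, $v_2=\alpha l$ and $v_3=\lambda\alpha^2h$. Therefore $|\det M|=\alpha^3(1+\kappa)>1$.

In case (b), let $\beta^+=\sum_{j\in J^+}\beta_j$ and $\beta^-=\kappa-\beta^+$. The phases have the following effects.

1. The value $v_1$ becomes $\alpha h$. The errors $\phi(j)^\top\tilde\theta(1)$ become $\alpha l$ on $J^+$ and $\alpha h$ on $J\setminus J^+$.
2. The value $v_2$ becomes $\alpha l$.
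3. The value $v_3$ becomes $\alpha^2h$.
4. The errors $\phi(j)^\top\tilde\theta(1)$ become $\alpha^3h$ on $J^+$ and $\alpha^2l$ on $J\setminus J^+$. The increment of $\tilde\theta(1)$ lies in the span of the features of $J$, so
$$v_1=\alpha h+\beta^+(\alpha^3h-\alpha l)+\beta^-(\alpha h-\alpha^2l).$$
5. The value $v_3$ becomes $\alpha v_1$.

Consequently,

$$M=\begin{pmatrix}0&\alpha\\ \alpha^2(1+\alpha^2\beta^++\beta^-)&-\alpha^2(\beta^++\alpha\beta^-)\end{pmatrix},$$

and

$$\det(\mathrm{Id}+M)=1-\alpha^3-(\alpha^2+\alpha^5)\beta^+-2\alpha^3\beta^-\le1-\alpha^3(1+\kappa)<0 .$$

It follows that $M$ has a real eigenvalue below $-1$. $\square$

It remains to realize the phases along one trajectory, with a frame length that does not depend on $\varepsilon$.

**Theorem 3.2.** Suppose that (8) holds. For the system of Section 3.1, there exist $L$ and $\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ there is a sequence of actions that visits every state-action pair in every frame, and along which

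$$\limsup_{k\to\infty}\|\hat Q_k-Q\|_\infty\ge\Delta$$

for Lebesgue-almost every $\theta_0$.

**Proof.** Fix the initial state. For a positive integer $R$, set $L=(R+3)|\mathcal S|^2+|\mathcal S||\mathcal A|$. We define a frame of type $(I,u)$ as follows.

In a fixed order, it visits every pair with action 1, 2 or 3 once, and every pair $(i,u)$ with $i\in I$ another $R$ times. Travel actions are used to reach each required state. The frame then applies each travel action $|\mathcal S|$ times in succession, and is padded with travel actions to length $L$. Thus it visits every state-action pair.

Put $A_0=\sum_i\sum_{u\le3}A_{i,u}$. The product of the maps (9) over such a frame is

$$\mathrm{Id}-\varepsilon(A_0+RA_{I,u})+O(\varepsilon^2).$$

We implement a phase by $\lceil\tau/(\varepsilon R)\rceil$ consecutive frames of its type. As $\varepsilon\to0$, the resulting product tends to $\exp(-\tau(A_{I,u}+A_0/R))$. We repeat the list of phases periodically, and let $F_\varepsilon$ be the product over one period.

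Choose $\tau$ large, then $R$ large, and then $\varepsilon_0<1/2$ small. By Lemma 3.1 and continuity of the spectral radius, $F_\varepsilon$ has spectral radius above one for all $\varepsilon\le\varepsilon_0$. The vectors with bounded orbits under $F_\varepsilon$ therefore form a proper subspace $U$ of $\mathbb R^{3d}$.

Suppose that $\|\hat Q_k-Q\|_\infty<\Delta$ for all large $k$. Then (9) eventually applies, and $\tilde\theta_k$ is bounded because the features span $\mathbb R^d$. Hence $\tilde\theta_k\in U$ at the start of some period.

The trajectory $(x_k,u_k)$ does not depend on $\theta_0$. Each step of (1) is piecewise affine in $\theta$ with finitely many pieces, and every piece is invertible because $\varepsilon<1/2$. Preimages of null sets are therefore null. So, for each $k$, the set of $\theta_0$ with $\tilde\theta_k\in U$ is null, and so is the union of these sets. $\square$

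We say that $\phi$ is *safe* at $\alpha$ if the tabular conclusion holds whenever the $Q$-function is representable. Precisely, for every system on $\mathcal S\times\mathcal A$ with $\xi=0$, every $\theta_0$ and every $L$, we require

$$\lim_{\varepsilon\to0}\ \sup\ \limsup_{k\to\infty}E(\|\hat Q_k-Q\|_\infty)=0,$$

where the supremum is over the exploration rules that satisfy Assumption 1. The following theorem is our main result.

**Theorem 3.3.** Suppose that there are at least three classes and four actions. Let $H_\phi=1+1/\kappa$, with $H_\phi=\infty$ if $\kappa=0$. Then

$$\frac1{1-\alpha}<\frac{H_\phi}{3}\ \Longrightarrow\ \phi\text{ is safe at }\alpha,\qquad\quad\frac1{1-\alpha}>3H_\phi\ \Longrightarrow\ \phi\text{ is not safe at }\alpha .$$

In particular, $\phi$ is safe at every discount factor if and only if it is an aggregation.

**Proof.** The first hypothesis is equivalent to (2), and safety follows from (7) with $m=\lceil\varepsilon^{-2}\rceil$. The second hypothesis gives

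$$\alpha^3\ge1-3(1-\alpha)>1/(1+\kappa),$$

which is (8). Apply Theorem 3.2 along a sequence of step-sizes tending to zero, and take $\theta_0$ outside all of the corresponding null sets. The last statement follows from Fact 1. $\square$

For example, suppose that the features are orthonormal except that two of them have inner product $0.05$. Then $\kappa=0.05$ and $H_\phi=21$. These features can represent every function of the state, yet they are not safe at $\alpha=0.99$.

## 4. $Q$-learning under a Fixed Policy

In Theorem 3.2, the visit frequencies change on the time scale $1/\varepsilon$. We now ask what happens when they do not change.

In this section we assume that the constant function is representable, so that parallel feature vectors are equal. A *fixed policy* is a stationary randomized policy that gives every action positive probability and makes the chain irreducible. Such a policy satisfies Assumption 1 for large $L$. If $\mu$ is its stationary state-action distribution, the mean direction of the update (1) is

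$$f(\theta)(u)=\sum_i\mu(i,u)\phi(i)\big[(TQ_\theta)(i,u)-Q_\theta(i,u)\big].$$

The equation $f(\theta)=0$ is the projected Bellman equation. It states that $Q_\theta(\cdot,u)=\Pi_u(TQ_\theta)(\cdot,u)$ for each $u$, where $\Pi_u$ is the least-squares fit with weights $\mu(\cdot,u)$.

### 4.1. Dependent Features

An aggregation has exactly $d$ distinct feature vectors. The next theorem shows that every feature map with more than $d$ has its own example of divergence. The mechanism, feedback of an extrapolated value, comes from the particular examples in [7, 8, 10].

**Theorem 4.1.** Suppose that there are more than $d$ distinct feature vectors and that $\alpha>1/2$. There are a system on $\mathcal S$ with two actions and a fixed policy such that the following hold for all sufficiently small $\varepsilon$.

1. The projected Bellman equation has no solution, and $E(\|\hat Q_k\|_\infty)$ grows geometrically from every $\theta_0$.
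2. If the rewards are replaced by zero, so that $Q=0$ is representable, the same growth occurs from every $\theta_0$ in a nonempty open cone.

If every $d$ of the distinct feature vectors are linearly independent, the conclusions also hold whenever $\alpha>2/(d+1)$.

**Proof.** See the appendix.

The hypothesis is invariant under invertible linear maps of the features, so no such preconditioning removes the problem. By the first part, fitted $Q$-iteration with the weights $\mu$ has no fixed point either.

The threshold $1/2$ in the first part cannot be lowered. Take $\mathcal S=\{-1,0,1\}$ and $\phi(i)=(1,i)/\sqrt2$, and write $\operatorname{osc}$ for the maximum minus the minimum. The slope of a weighted least-squares line is a convex combination of the pairwise slopes, so $\operatorname{osc}(\Pi_uy)\le2\operatorname{osc}(y)$. With $P_u=(p_{ij}(u))$, the map

$$\mathcal T y=\max_u\Pi_u\big(r(\cdot,u)+\alpha P_uy\big)$$

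therefore satisfies $\operatorname{osc}(\mathcal Ty)\le2\operatorname{osc}(r)+2\alpha\operatorname{osc}(y)$. Also, $\mathcal T(y+c)=\mathcal Ty+\alpha c$ for constants $c$. If $\alpha<1/2$, Brouwer's theorem applied modulo constants gives $\mathcal Ty=y+c$ for some $y$ and $c$. Then $y+c/(1-\alpha)$ is a fixed point of $\mathcal T$, which yields a zero of $f$.

### 4.2. Independent Features

When there are exactly $d$ distinct feature vectors, we study the linearization of $f$. A fixed policy tolerates interference of order $\sqrt{1-\alpha}$, compared with order $1-\alpha$ in Theorem 3.3. However, only aggregation stays stable for all $\alpha$ when further states with their own table entries are added.

**Theorem 4.2.** Suppose that there are exactly $d$ distinct feature vectors.

1. Let $\alpha^2+\kappa^2<1$. For every system and fixed policy, and at every $\theta$ with unique greedy actions, all eigenvalues of the Jacobian of $f$ have negative real part.
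2. Let $\kappa>0$. There are $n$ and $\alpha_0<1$ such that, after adding $n$ states with new orthonormal features, the following holds for every $\alpha>\alpha_0$. For some two-action system with $\xi=0$ and some fixed policy, the Jacobian of $f$ at $\theta^*$ has an eigenvalue with positive real part.

**Proof.** For the first part, use the coordinates of Section 2.1, which only require the $\psi_c$ to be independent. The linearized dynamics are

$$(\mathrm{Id}-B)\dot q=\operatorname{diag}(\omega)(\alpha\bar P-\mathrm{Id})q .$$

Here $\omega(c,u)=|\chi_c|^2\sum_{i\in c}\mu(i,u)>0$, and $\bar P$ is a stochastic matrix on class-action pairs. An eigenvector $q$ with eigenvalue $s$ satisfies, in each coordinate,

$$(s+\omega)q=\omega\,\alpha\bar Pq+s\,Bq .$$

If $\operatorname{Re}s\ge0$, then $|s+\omega|^2\ge|s|^2+\omega^2$. The Cauchy–Schwarz inequality gives $\|q\|_\infty\le\sqrt{\alpha^2+\kappa^2}\,\|q\|_\infty$, a contradiction.

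For the second part, take states $1,2$ whose features are neither parallel nor orthogonal. Let $\beta=\phi(1)^\top\phi(2)/|\phi(2)|^2$ and $\chi=\phi(1)-\beta\phi(2)$. For weights $\nu_i\ge0$, complex targets $y_i$ and nonreal $s$, the equation

$$s\vartheta=\sum_{i\in\mathcal S}\nu_i\phi(i)\big(y_i-\phi(i)^\top\vartheta\big)\tag{10}$$

has a unique solution $\vartheta$. Put $q_i=\phi(i)^\top\vartheta$, and write $q_1=\sum_it_iy_i$.

First let $\nu$ be supported on $\{1,2\}$, with $\nu_1=|\chi|^{-2}$. Multiplying (10) by $\chi^\top$ gives $s(q_1-\beta q_2)=y_1-q_1$. The corresponding equation for state 2, divided by $\nu_2$, tends to $q_2=y_2$ as $\nu_2\to\infty$. Hence

$$q_1\to\frac{y_1+s\beta y_2}{1+s}.$$

At $s_0=|\beta|\sqrt{-1}$, this shows that $\sum_i|t_i|\to\sqrt{1+\beta^2}$. By continuity, we can fix strictly positive weights for which $g:=\sum_i|t_i|>1$ at $s_0$.

Add states $1',\dots,n'$, each with weight $\nu'=n|\beta|/(2\pi)$. Under an action $a$, let $1'$ lead to $1$, and let $m'$ lead to $(m-1)'$ for $m\ge2$. Put $\zeta=\alpha\nu'/(s+\nu')$. When $\alpha=1$ and $s=s_0$, we have $\zeta=(1+2\pi\sqrt{-1}/n)^{-1}$, so $\zeta,\dots,\zeta^n$ are within $O(1/n)$ of the $n$th roots of unity. For large $n$, the convex hull of the points $\alpha\zeta^m$ therefore contains the closed disc of radius $1/g$ in its interior. This persists for $\alpha$ near one and $s$ slightly to the right of $s_0$.

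For such $\alpha$ and $s$, choose targets with $|y_i|\le1/g$ and $\sum_it_iy_i=1$. From each $i\in\mathcal S$, let action $a$ lead to the added states, with probabilities satisfying $\alpha\sum_mp_{im'}(a)\zeta^m=y_i$. Let a second action $b$ lead to a uniformly random state. Give reward one for $a$ and zero for $b$. Then $Q$ is constant for each action, so $\xi=0$, and $a$ is the unique optimal action.

For small $c>0$, set

$$\mu(i,a)=c\nu_i,\qquad \mu(i,b)=c\sum_j\nu_jp_{ji}(a)+\frac{1-c\sum_j\nu_j}{|\mathcal S|+n}-c\nu_i .$$

This distribution is positive and is stationary for the policy that it defines. Near $\theta^*$, the component $f(\theta)(a)$ depends only on $\theta(a)$, so the Jacobian is block triangular. By (10) and the definition of $\zeta$, its $a$-block has the eigenvector $(\vartheta,\zeta,\dots,\zeta^n)$ with eigenvalue $cs$. $\square$

The example after Theorem 3.3 has $\alpha^2+\kappa^2<1$. For those features, no fixed policy makes the mean dynamics linearly unstable, while slowly alternating visit frequencies do.

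## 5. Conclusions

We have identified the features for which $Q$-learning keeps its tabular guarantee under all persistently exciting exploration. They must have interference of order at most $1-\alpha$, and only aggregations qualify for every $\alpha$. For the standard update with separate weights for each action, aggregation is thus essentially the only way to reduce the size of the problem without restricting the system or the exploration.

Some questions remain. The two horizons in Theorem 3.3 differ by a factor of nine. Theorem 3.2 shows that the error does not become small, but not that it is unbounded. Theorem 4.2 concerns only the linearized mean dynamics, and we do not know whether $\alpha^2+\kappa^2<1$ ensures global convergence under a fixed policy. Finally, we have not treated architectures that share weights between actions.

## 6. Appendix: Proof of Theorem 4.1

**The system.** Take a minimal linear dependence among the distinct feature vectors. It has at least three terms, and its coefficients sum to zero because the constant function is representable. Solving for a term whose coefficient has the smallest modulus, we obtain

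$$\phi(1)=\sum_{i\in J}\beta_i\phi(i),\qquad |J|\ge2,\quad|\beta_i|\ge1,\quad\sum_{i\in J}\beta_i=1,$$

where the features of $J$ are independent. Some coefficient is negative, and we label the corresponding state $0$. With $J^+=\{i\in J:\beta_i>0\}$,

$$h_0:=\sum_{i\in J^+}\beta_i\ \ge\ \max\Big\{2,\ \frac{|J|+1}{2}\Big\}.$$

If every $d$ of the distinct vectors are independent, then $|J|=d$. So $\alpha h_0>1$ under either hypothesis on $\alpha$. Extend $J$ to a set $I$ whose features form a basis, and note that $1\notin I$.

There are two actions, $a$ and $b$. From state $0$, either action stays at $0$ with probability $1-\delta$, and otherwise moves to a uniformly chosen other state. From a state in $J^+$, action $a$ leads to state $1$ and earns reward $\rho\in\{0,1\}$. All remaining pairs lead to state $0$, and all other rewards are zero. The two parts of the theorem correspond to $\rho=1$ and $\rho=0$.

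The policy chooses $a$ with probability $1/2$ on $I$, and with probability $p\in(0,1)$ elsewhere. For $i\ne0$, let $\nu(i,u)>0$ be the expected number of visits to $(i,u)$ during an excursion away from $0$. It does not depend on $\delta$. If $\mu_0$ is the stationary probability of state $0$, then

$$\mu(0,u)=\mu_0/2,\qquad \mu(i,u)=\mu_0\,\delta\,\nu(i,u)\quad(i\ne0).$$

Let $\bar\phi(i)$ be the projection of $\phi(i)$ onto $\phi(0)^\perp$. On this subspace the matrices

$$G_u=\sum_{i\ne0}\nu(i,u)\bar\phi(i)\bar\phi(i)^\top$$

are positive definite. Define

$$g=\sum_{i\in J^+}\nu(i,a)\bar\phi(i),\qquad h=\bar\phi(1)^\top G_a^{-1}g .$$

On $I\setminus\{0\}$, the weights $\nu(i,a)$ do not depend on $p$, and outside $I$ they are at most $p$. As $p\to0$, the vector $G_a^{-1}g$ therefore tends to the vector whose inner products with $\bar\phi(i)$, $i\in I\setminus\{0\}$, are one on $J^+$ and zero elsewhere. Thus $h\to h_0$, and we fix $p$ so that $\alpha h>1$.

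**The mean update.** Let $\omega_u$ be the projection of $\theta(u)$ onto $\phi(0)^\perp$, and put

$$q_u=Q_\theta(0,u),\qquad q=\max(|q_a|,|q_b|),\qquad v=\bar\phi(1)^\top\omega_a,\qquad N=\rho+q+|\omega_a|+|\omega_b| .$$

The quantity $N$ is comparable to $\rho+|\theta|$. Below, the constants in $O(\cdot)$ do not depend on $\delta$ or $\theta$. We have

$$Q_\theta(i,u)=\bar\phi(i)^\top\omega_u+O(q),\qquad \max_uQ_\theta(1,u)=v^++O(q+|\omega_b|).$$

Updates at state $0$ do not change $\omega_a$ or $\omega_b$. Hence the components of $f(\theta)/\mu_0$ are

$$\begin{aligned}
\dot q_u&=\tfrac12|\phi(0)|^2\big(\alpha\max(q_a,q_b)-q_u\big)+O(\delta N),\\
\dot\omega_b&=\delta\big(-G_b\omega_b+O(q)\big),\\
\dot\omega_a&=\delta\big(-G_a\omega_a+(\rho+\alpha v^+)g+O(q+|\omega_b|)\big).
\end{aligned}$$

Let $\ell=\bar\phi(1)^\top G_a^{-1}\omega_a$. Then

$$\dot\ell=\delta\big(-v+h\rho+\alpha hv^++O(q+|\omega_b|)\big),\qquad -v+\alpha hv^+\ge\min(1,\alpha h-1)|v| .$$

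Consider the step from $\theta$ to $\theta+\tau f(\theta)/\mu_0$, and mark the new values by primes. There are constants $c,C,\tau_0>0$, independent of $\delta$ and $\theta$, such that for $\tau\le\tau_0$,

$$\begin{aligned}
\ell'-\ell&\ge\tau\delta\big(c(\rho+|v|)-C(q+|\omega_b|)\big),\\
|\omega_a'|-|\omega_a|&\le\tau\delta\big(-c|\omega_a|+C(\rho+|v|+q+|\omega_b|)\big),\\
|\omega_b'|-|\omega_b|&\le\tau\delta\big(-c|\omega_b|+Cq\big),\\
q'-q&\le\tau\big(-cq+C\delta N\big).
\end{aligned}$$

Choose $0<c_1<\min\{1,\ c/(2C),\ |G_a^{-1}\bar\phi(1)|\}$ and $c_2=3C/c$. Define

$$\Lambda(\theta)=\ell-c_1|\omega_a|-c_2|\omega_b|-\sqrt\delta\,q .$$

This function is Lipschitz and positively homogeneous. By the choice of $c_1$, it is positive on a nonempty open cone. The four inequalities give

$$\frac{\Lambda'-\Lambda}{\tau\delta}\ge\frac c2\rho+c_1c|\omega_a|+C|\omega_b|+\Big(\frac{c}{\sqrt\delta}-(2+c_2)C\Big)q-C\sqrt\delta\,N .$$

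We fix $\delta$ so small that the right-hand side is at least a positive multiple of $N$. Then there are $c_3,\tau_1>0$ such that

$$\Lambda(\theta+\tau f(\theta))\ge\Lambda(\theta)+2c_3\tau(\rho+|\theta|)\qquad\text{for all }\theta\text{ and }0<\tau\le\tau_1.\tag{11}$$

When $\rho=1$, this shows that $f$ has no zero.

**The random iteration.** For each transition, the direction of the update (1) is 2-Lipschitz in $\theta$ and has norm at most $2(\rho+|\theta|)$. Suppose that $n\varepsilon\le1$. Over $n$ steps, $\rho+|\theta|$ then grows by a factor of at most $e^2$, and

$$|\theta_{k+n}-\theta_k-n\varepsilon f(\theta_k)|\le n\varepsilon\big(4e^2n\varepsilon+2d_{k,n}\big)(\rho+|\theta_k|).$$

Here $d_{k,n}$ is the $\ell_1$ distance between the empirical distribution of these $n$ transitions and their stationary distribution. By the ergodic theorem for finite chains, its conditional mean tends to zero as $n\to\infty$, uniformly in the starting state.

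Choose $n$ large and then $\varepsilon$ small. Since $\Lambda$ is Lipschitz, (11) yields

$$E\Lambda(\theta_{k+n})\ge E\Lambda(\theta_k)+c_3n\varepsilon\big(\rho+E|\theta_k|\big).$$

Take $C_1$ with $\Lambda(\theta)\le C_1|\theta|$, and put $\Lambda_m=E\Lambda(\theta_{mn})$. Then

$$\Lambda_{m+1}\ge\Lambda_m+c_3n\varepsilon\big(\rho+\Lambda_m^+/C_1\big).$$

If $\rho=1$, or if $\Lambda(\theta_0)>0$, the sequence $\Lambda_m$ is eventually positive and then grows geometrically. So does $E|\theta_{mn}|$. At an intermediate time, $\rho+|\theta_k|$ is at least $e^{-2}$ times its value at the next multiple of $n$. Finally, $\|Q_\theta\|_\infty$ is comparable to $|\theta|$ because the features span $\mathbb R^d$. This proves both parts. $\square$
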